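# Stabilizing network bargaining games with and without money

Claude

*Autonomous unpublished manuscript*

**Abstract** A network bargaining game may have no stable outcome, and one remedy is to block a few players. The minimum number to block is understood in two separate settings: when partners split the value of a deal freely, and when they cannot transfer anything, as in the stable roommates problem. We let each edge carry an arbitrary compact down-closed set of feasible payoff pairs. We first prove one formula for the minimum size of a vertex-stabilizer that covers strictly decreasing Pareto frontiers as well as strict preferences without transfers.

Our main result concerns independent random bargaining sets whose coverage functions (the probabilities of containing a given payoff pair) are continuous. On every graph, the joint distribution of the minimum number of blocked players, the odd cycles from which they are taken, and the unmatched players depends only on the coverage functions. In particular, on every graph, a matching game with i.i.d. exponential values has a non-empty core with *exactly* the probability that a roommates instance with uniformly random preferences is solvable. We also compute the minimum number of blocked players in polynomial time, with high probability, when the sets are bounded and the coverage functions are Lipschitz. The invariance fails for deals among three players.

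**Mathematics Subject Classification** 05C70 · 60C05 · 90C27 · 91A12 · 91B68

## 1 Introduction

In a *network bargaining game* [13], the vertices of a graph $G=(V,E)$ are players, each edge $e$ is a possible deal of value $w_e$, and a player can enter at most one deal. A stable outcome exists exactly when the fractional matching LP has an integral optimum. This is also the condition for the associated cooperative matching game to have a non-empty core.

Ahmadian, Hosseinzadeh and Sanità [2] and, independently, Ito et al. [12] asked how few players must be blocked to make such a game stable, and solved the problem for unit values. Koh and Sanità [14] solved it for arbitrary values: take an optimal basic fractional matching with the fewest odd cycles, and block one player on each cycle.

The same question had been answered earlier for a model without money. In the *stable roommates problem* [11], players rank their neighbors and no payments are possible. Tan [22, 23] showed that it is optimal to remove one player from each odd cycle, of length at least three, of a so-called stable partition.

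The two answers look alike, but their proofs differ, and neither covers taxes, caps on payments or non-linear utility. It is also unclear what money does to the size of the answer. It gives partners more ways to agree, but it also gives other pairs more ways to deviate. We show that, in the standard random models, these two effects cancel exactly.

We use the following common model. A *bargaining set* for an edge $e=uv$ is a compact, possibly empty, set $A_e\subseteq\mathbb R^2_{\ge0}$ of payoff pairs for $u$ and $v$. It is down-closed: if $q\in A_e$ and $0\le q'\le q$, then $q'\in A_e$. Points are always compared coordinatewise. Let $A_e^\circ$ be the set of points of $A_e$ that some other point of $A_e$ strictly exceeds in both coordinates. The *frontier* is $\partial A_e=A_e\setminus A_e^\circ$.

A *game* is a simple graph with a bargaining set on each edge. For a payoff vector $y\in\mathbb R^V_{\ge0}$, write $y_e=(y_u,y_v)$. The edge $e$ *blocks* $y$ if $y_e\in A_e^\circ$, and is *tight* if $y_e\in\partial A_e$. A *stable outcome* is a matching $M$ and a vector $y$ such that no edge blocks $y$, the edges of $M$ are tight, and $y_v=0$ at each $M$-exposed vertex. The triangles $\{(s,t):s+t\le w_e\}$ give network bargaining games. The rectangles $[0,\alpha_e]\times[0,\beta_e]$ give the roommates problem.

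**Vertex-stabilizer problem:** *Given a game $G$, find a smallest set $S\subseteq V$ such that $G\setminus S$ has a stable outcome.*

We denote the optimum by $\sigma(G)$. In this generality it is NP-hard to decide whether $\sigma(G)=0$, because the model contains the roommates problem with ties [21].

**Our results and techniques** In Sect. 2 we work with *half-stable* outcomes, in which odd cycles of deals may be used at value $\frac12$. These always exist. For every *regular* game and every half-stable outcome, we show that $\sigma(G)$ is the minimum number of players with positive payoff that a matching of tight edges must leave exposed (Theorem 1). Regularity excludes certain ties. It holds for all strictly decreasing frontiers and for strict preferences without transfers. Thus one argument gives the minimum cardinality results of [2, 12, 14, 22] and extends them to non-linear transfers.

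Section 3 contains the main result. The *coverage function* of a random bargaining set is
$$c_e(q)=\Pr[q\in A_e].$$
It does not determine the shape of the set. For example, a triangle with an exponential value and a rectangle with two independent exponential sides both have $c_e(s,t)=e^{-s-t}$.

We prove that if the sets are independent and their coverage functions are continuous, then these functions determine the joint distribution of $\sigma(G)$, the odd cycles and the exposed players (Theorem 3). They also determine the probability that a stable outcome meets prescribed lower bounds on the payoffs. The statement is exact and holds on every finite graph.

Consequently, network bargaining with exponential values and the roommates problem with uniformly random preferences have the same distribution of $\sigma(G)$ (Corollary 1). In particular, the probability that the matching LP has an integral optimum equals the probability that the roommates instance is solvable.

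The reason is a deterministic fact (Theorem 2). Fix generic bargaining sets on all edges but one. Then the rest of the game tests the last set only along one increasing curve. The number of odd cycles and the exposed players depend only on whether that set contains two particular points.

The same fact yields an algorithm. For sets in $[0,1]^2$ given by membership oracles, with Lipschitz coverage functions, it finds the exact value of $\sigma(G)$ with high probability in polynomial time (Theorem 4). It also returns a set of that size whose removal makes the game approximately stable. We do not claim a worst-case polynomial algorithm for general frontiers.

In Sect. 4 we show that no part of the coverage function can be ignored, and that the invariance fails for three-player deals.

**Related works** Stabilization by blocking deals was studied by Bock et al. [5]. Eriksson and Karlander [10] pointed out parallels between roommate games with and without transfers. Alkan and Tuncay [3] studied the structure of half-stable outcomes for strictly decreasing frontiers, under the name of semistable allocations.

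Several of our tools adapt known ideas. The discretization follows Crawford and Knoer [8], and Lemma 3 is modeled on the decomposition lemma of Demange and Gale [9]. Our anchors adapt the general position condition of Aggarwal et al. [1]. Theorem 4 is in the spirit of the isolation arguments in [4, 19].

Random roommates instances were studied by Pittel [20], Mertens [18], and Chin and Michelen [7]. Random fractional matchings were studied separately, by methods of statistical physics [15]. For two-sided markets, Dagsvik [24] and Menzel [17] derived large-market limits under extreme-value assumptions, and Mauras [16] proved an exact equality in distribution between the two deferred acceptance procedures. In two-sided markets a stable outcome always exists. We know of no earlier exact relation between the probabilities of stability with and without transfers.

## 2 Minimum cardinality vertex-stabilizers

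A *basic fractional matching* $x$ consists of pairwise vertex-disjoint edges of value $1$ and odd cycles whose edges have value $\frac12$. All other edges have value $0$. We call the odd cycles *rings*, and the uncovered vertices *exposed*. The *type* of $x$ is its set of rings together with its set of exposed vertices.

A *half-stable outcome* is a pair $(x,y)$, with $x$ a basic fractional matching and $y\in\mathbb R^V_{\ge0}$, such that:

- no edge blocks $y$;
- every edge in the support of $x$ is tight;
- $y_v=0$ at every exposed vertex.

Stable outcomes are the half-stable outcomes without rings. For triangles, half-stable outcomes are optimal primal-dual pairs of the fractional matching LP. We obtain them in general from Tan's theorem.

**Proposition 1** [23] *Suppose each vertex of a graph strictly ranks its incident edges. One can find in polynomial time a vector $x\in\{0,\frac12,1\}^E$, with total value $0$ or $1$ at each vertex, such that every edge $f$ has a* witness: *an end of total value $1$ that ranks each of its support edges at least as high as $f$.*

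The proposition extends to parallel edges by the gadget of [6]. Replace $uv$ by a cycle $z_1\dots z_6$ and edges $uz_1,vz_4$, which take the place of $uv$ in the rankings of $u$ and $v$. Each $z_i$ ranks $z_{i+1}$ first and $z_{i-1}$ last. Every $z_i$ is covered, being a first choice. Since $z_1$ and $z_4$ are on opposite sides of the cycle's bipartition, $x(uz_1)=x(vz_4)$, and we give this value to $uv$. If neither $u$ nor $v$ is a witness, then $z_1$ and $z_4$ are, so $x(z_6z_1)=x(z_3z_4)=0$. This forces $x(z_2z_3)=1$ and $x(uz_1)=1$, making $u$ a witness after all.

Given $h>0$ and distinct offsets $\theta_e\in(0,1)$, let $A^h_e$ be the down-closure of the points of $A_e$ whose coordinates lie in $\{h(j+\theta_e):j=0,1,\dots\}$. Then
$$A_e^h\subseteq A_e,\qquad\text{and}\qquad q+(h,h)\in A_e\ \Longrightarrow\ q\in(A_e^h)^\circ. \tag{1}$$

**Lemma 1** *Every game has a half-stable outcome. For the sets $A_e^h$, one can be found in time polynomial in $|V|$ and the number of grid points.*

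*Proof* Replace $e$ by one parallel edge for each maximal point of $A^h_e$. Each player ranks these edges by its own coordinate, and the rankings are strict. Apply Proposition 1. Let $y_v$ be the smallest payoff to $v$ on a support edge, or $0$ if there is none. Merge parallel edges, and replace each even cycle of the support by one of its perfect matchings. The result is half-stable for the sets $A^h_e$.

Now let $h\to0$ along a sequence on which $x$ is constant and $y$ converges. In the limit, $y_e\in A_e$ on the support because $A_e$ is closed. No edge blocks the limit, by (1). □

We next describe the ties that must be excluded. A number $s$ is a *flat level* of $v$ on an edge $f$ if $\partial A_f$ contains two points whose $v$-coordinate is $s$.

**Definition 1** Let $y\in\mathbb R^V_{\ge0}$, and let $K$ be a connected subgraph, possibly a single vertex, all of whose edges are tight. The *anchors* of $K$ are:

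- its vertices with $y_v=0$;
- its odd cycles;
- the pairs $(v,f)$ such that $v\in V(K)$, $f\notin E(K)$, and $y_v$ is a flat level of $v$ on $f$. These are the *flat anchors*.

A game is *regular* if, for all $y$ and $K$, a subgraph $K$ with a flat anchor has no other anchor. It is *generic* if every such $K$ has at most one anchor.

Generic games are regular. The ties that occur in unit-value games do not affect regularity.

**Lemma 2** *A game is regular in each of the following cases.*

(i) *Each $A_e$ has the form $\{q\ge0:g_e(q)\le0\}$, with $g_e$ continuous and strictly increasing in both coordinates.*

(ii) *Each $A_e$ is the down-closure of finitely many points with positive coordinates, and no player has the same payoff in points of two different edges.*

*Proof* In case (i) there are no flat levels.

In case (ii) the flat levels are the coordinates of the maximal points. So every tight edge has an end at a flat level, and each vertex is at a flat level on at most one edge. The edges and flat anchors of $K$ therefore use distinct vertices of $K$. If there is a flat anchor, then $K$ is a tree, the flat anchor is unique, and all vertices of $K$ are at flat levels, which are positive. □

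The next lemma divides the players into winners, losers and the rest. We allow infinite payoffs. An edge with an infinite payoff at one end is neither blocking nor tight.

**Lemma 3** *In a regular game, let $y\in\mathbb R^V_{\ge0}$ and $y'\in[0,\infty]^V$ be blocked by no edge. Let $F$ be a set of edges tight for $y$, and $F'$ a set of edges tight for $y'$. There is a partition $(W,L,Z)$ of $V$ such that:*

(i) *$y'\ge y$ and $y'>0$ on $W$; $y'\le y$ and $y>0$ on $L$; and $y'=y$ on $Z$;*

(ii) *an edge of $F$ with an end in $L$ has its other end in $W$;*

(iii) *an edge of $F'$ with an end in $W$ has its other end in $L$.*

*Proof* Start with $W_0=\{y'>y\}$, $L_0=\{y'<y\}$ and $Z_0=\{y'=y\}$. No edge of $F$ lies inside $L_0$, since it would block $y'$.

Suppose $f=vz\in F$ with $v\in L_0$ and $z\in Z_0$. The point $(y'_v,y_z)$ lies in $A_f$ by down-closure, and it is not in $A_f^\circ$. Hence $y_z$ is a flat level of $z$ on $f$. Call $(z,f)$ a *link of the first kind*. Symmetrically, no edge of $F'$ lies inside $W_0$, and an edge $f\in F'$ from $W_0$ to $z\in Z_0$ gives a *link of the second kind* $(z,f)$.

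Let $K$ be a component of the graph on $Z_0$ formed by the edges of $F\cup F'$. Its edges are tight for $y$, and every link at a vertex of $K$ is a flat anchor of $K$. Suppose $K$ has a link $(z,f)$. By regularity this link is unique, $K$ is bipartite, and $y>0$ on $K$. If the link is of the first kind, add the side containing $z$ to $W_0$ and the other side to $L_0$. If it is of the second kind, do the opposite. Let $(W,L,Z)$ be the partition obtained after treating all components.

Property (i) is clear. For (ii), an edge of $F$ from $L_0$ goes to $W_0$ or to a vertex that was moved to $W$. An edge of $F$ from a vertex of $K$ that was moved to $L$ either stays in $K$, where it goes to the other side, or goes to $W_0$. It cannot go to $L_0$, as that would give a second link. Property (iii) is symmetric. □

**Algorithm 1**

1. Take any half-stable outcome $(x,y)$.
2. Among the matchings of tight edges, find one, $M$, that covers the most vertices with $y_v>0$.
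3. Return the set $S$ of $M$-exposed vertices with $y_v>0$.

**Theorem 1** *In a regular game, Algorithm 1 returns a minimum vertex-stabilizer. The remaining players keep their payoffs $y_v$ in a stable outcome of $G\setminus S$.*

Step 2 is a weighted matching problem. Step 1 takes polynomial time for triangles, by linear programming, and for strict rankings, by Proposition 1.

*Proof* The matching $M$ and the restriction of $y$ form a stable outcome of $G\setminus S$.

Let $S'$ be any vertex-stabilizer, and let $(M',y')$ be a stable outcome of $G\setminus S'$. Set $y'=\infty$ on $S'$. Apply Lemma 3 with $F$ the support of $x$ and $F'=M'$. Then $S'\subseteq W$.

Every vertex of $L$ is covered by $x$. Orient the rings, and send each vertex of $L$ to its partner or its successor on a ring. By (ii), this gives a matching $M_1$ of tight edges that matches $L$ into $W$. Let $M_2$ consist of the edges of $M'$ inside $Z$. These are also tight for $y$.

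Let $Z_1$ be the set of vertices of $Z$ that $M'$ matches into $L$. By (iii), every vertex of $Z\setminus Z_1$ with positive payoff is covered by $M_2$. Also, $M'$ matches all of $W\setminus S'$ into $L$. Therefore
$$|W|-|S'|+|Z_1|\le|L|.$$
So $M_1\cup M_2$ exposes at most $|W|-|L|+|Z_1|\le|S'|$ vertices with $y_v>0$. Hence $|S|\le|S'|$. □

## 3 The random case

We now let the bargaining sets be independent random compact sets. Probability spaces are taken to be complete. We call $A_e$ *diffuse* if $\Pr[q\in\partial A_e]=0$ for every point $q$.

This is equivalent to continuity of $c_e$. Indeed, $c_e$ is non-increasing, it is continuous from below because $A_e$ is closed, and $c_e(q)-c_e(q+(h,h))$ tends to $\Pr[q\in\partial A_e]$ as $h\downarrow0$.

### 3.1 Random games are generic

**Lemma 4** *A game with independent diffuse bargaining sets is almost surely generic.*

*Proof* The frontier points at a given flat level form a segment. The projections of these segments on the other axis have disjoint interiors, so there are countably many flat levels. Each segment contains a point whose other coordinate is rational, so a fixed number is a flat level with probability zero.

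For $(y,K)$ as in Definition 1, let $m(K)$ be the sum of three numbers: the number of zero vertices, the number of flat anchors, and the cycle rank $|E(K)|-|V(K)|+1$. Call $K$ *overdetermined* if it has an anchor and $m(K)\ge2$. A subgraph with two anchors is overdetermined. If an overdetermined pair $(y,K)$ exists, choose one with the fewest edges.

We claim that no edge $f$ of $K$ has an end $a$ at a flat level on $f$. Suppose it does. If $f$ lies on a cycle, deleting it lowers the cycle rank by one and creates the anchor $(a,f)$, so $K-f$ is overdetermined. If $f$ is a bridge, the component of $K-f$ containing $a$ has the anchor $(a,f)$. Either this component is overdetermined, or all anchors and cycles of $K$ lie in the other component, which is then overdetermined. Each case contradicts minimality.

Suppose $K$ is a single vertex $v$. Then $y_v$ is a flat level on some edge $f$, and is also zero or a flat level on another edge. Conditioning on all sets except $A_f$ shows that this has probability zero.

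Otherwise, $K$ has an edge $g$ such that every component of $K-g$ contains an anchor of $K$:

- If $K$ is a tree, take $g$ on the path between two anchors. They are at different vertices, by minimality.
- If $K$ has a cycle and also a zero vertex or flat anchor, take $g$ on that cycle.
- In the remaining case $K$ has an odd cycle $C$ and cycle rank at least two. Take $g$ on another cycle and outside $C$.

Along a tight edge with neither end at a flat level, the payoff at one end determines the payoff at the other, in a strictly decreasing way. In particular, an odd cycle admits at most one assignment of payoffs that makes all its edges tight and uses no flat level on them.

Follow paths in $K-g$ from anchors to the ends of $g$. This shows that $y_g$ belongs to a countable set determined by the sets $A_f$ with $f\ne g$. The probability that $\partial A_g$ meets this set is zero. There are finitely many choices of $K$ and $g$, so the lemma follows. □

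### 3.2 Changing one bargaining set

Fix an edge $e=uv$, and assume that the game $H=G-e$ is generic. A *relaxed outcome* is a pair $(x,y)$ on $G$ that satisfies all conditions of a half-stable outcome except those involving $A_e$. Its *level* is $x_e\in\{0,\frac12,1\}$. Relaxed outcomes depend only on $H$. The level is $\frac12$ exactly when $e$ lies on a ring.

**Lemma 5** *Let $(x,y)$ and $(x',y')$ be relaxed outcomes of levels $k$ and $k'$.*

(i) *If $k=k'$, they have the same exposed vertices and the same rings avoiding $e$.*

(ii) *If $k=k'=\frac12$, then $y_e\le y'_e$ or $y'_e\le y_e$.*

(iii) *If $k<k'$ and their types differ, then $y_e\le y'_e$.*

*Proof* Apply Lemma 3 in $H$ to the supports of $x$ and $x'$ with $e$ removed. For an edge $f$, put $\varphi(f)=|f\cap W|-|f\cap L|$. For $f\ne e$ we have $\varphi(f)\ge0$ on the support of $x$, and $\varphi(f)\le0$ on the support of $x'$.

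Let $\xi$ be the number of $x$-exposed vertices in $W$, and $\xi'$ the number of $x'$-exposed vertices in $L$. Since $x$ covers $L$ and $x'$ covers $W$,
$$\sum_f x_f\varphi(f)=|W|-\xi-|L|,\qquad \sum_f x'_f\varphi(f)=|W|-|L|+\xi'.$$
Subtracting gives
$$(k'-k)\,\varphi(e)=\xi+\xi'+\sum_{f\ne e}x_f\,|\varphi(f)|+\sum_{f\ne e}x'_f\,|\varphi(f)|. \tag{2}$$

Suppose that $k=k'$, or that $e$ joins $W$ to $L$. Then the left side of (2) is zero, so every term on the right is zero. Thus all exposed vertices lie in $Z$, and
$$\text{each support edge other than } e \text{ joins } W \text{ to } L \text{ or lies inside } Z. \tag{3}$$
In particular, every ring avoiding $e$ lies in $Z$.

We claim that $x$ and $x'$ then have the same *defects*, meaning exposed vertices and rings avoiding $e$. Let $K$ be a component of the graph on $Z$ formed by the edges of both supports other than $e$. It is a tight subgraph of $H$, so it has at most one anchor. Every defect of $x$ or $x'$ that meets $K$ is an anchor of $K$.

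Let $n_x$ be the number of vertices of $K$ on the edge or ring of $x$ containing $e$, with $n_x=0$ if $k=0$. The number of defects of $x$ in $K$ has the parity of $|V(K)|-n_x$. Moreover, $n_x\equiv n_{x'}\pmod 2$:

- If $e$ joins $W$ to $L$, or $k=k'=0$, both numbers are zero.
- If $k=k'=1$, both equal $|e\cap V(K)|$.
- If $k=k'=\frac12$, both are odd when $u\in V(K)$, and both are zero otherwise.

So $x$ has a defect in $K$ exactly when $x'$ does, and then both defects are the unique anchor of $K$. This proves the claim, and with it (i).

If $e$ joins $W$ to $L$, then by (3) a ring through $e$ would alternate between $W$ and $L$. This is impossible for an odd cycle. Incomparable points $y_e$ and $y'_e$ would force $e$ to join $W$ to $L$, so (ii) follows.

For (iii), suppose $y_e\not\le y'_e$, so that $e$ has an end in $L$. By (2), $\varphi(e)\ge0$, and hence $e$ joins $W$ to $L$. Then neither outcome has a ring through $e$, and their defects agree. So their types agree. □

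When $k=k'=0$, the edge $e$ plays no role in this proof. We can therefore describe all generic games.

**Lemma 6** *In a generic game, all half-stable outcomes have the same type. Removing one vertex from each ring gives a minimum vertex-stabilizer.*

*Proof* The first statement is Lemma 5(i) at level zero.

Removing one vertex from each ring and matching the rest of that ring gives a stable outcome. For the lower bound, consider a component of the graph of tight edges that contains a ring. It has no other ring and no zero vertex. It is therefore covered by that ring and by edges of value $1$, so it has odd order. Every matching of tight edges exposes a vertex of this component, and that vertex has positive payoff. Theorem 1 completes the proof. □

**Theorem 2** *Suppose $H=G-e$ is generic. There are points $q_1\le q_2$, a continuous non-decreasing curve $\Gamma$ from $q_1$ to $q_2$, and types $\tau_0,\tau_1$, all depending only on $H$, with the following property. For every bargaining set $A$ on $e$ with $q_1,q_2\notin\partial A$, and every half-stable outcome $(x,y)$ of the resulting game:*

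(a) *if $q_1\notin A$, the type is $\tau_0$;*

(b) *if $q_2\in A$, the type is $\tau_1$;*

(c) *otherwise $e$ lies on a ring, $y_e\in\Gamma\cap\partial A$, and the other rings and the exposed vertices depend only on $H$.*

*Proof* Let $Q_k$ be the set of points $y_e$ that occur in relaxed outcomes of level $k$. Lemma 1, applied to $H$, shows that $Q_0\ne\emptyset$. Applying it to $G\setminus\{u,v\}$, and giving $u$ and $v$ large payoffs, shows that $Q_1\neq\emptyset$. By Lemma 5(i), levels $0$ and $1$ each have a single type. Call these $\tau_0$ and $\tau_1$.

At levels $0$ and $\frac12$, each of $u,v$ is exposed or lies on a tight edge of $H$. So $Q_0$ and $Q_{1/2}$ are bounded. Taking coordinatewise suprema, set
$$q_1=\sup Q_0,\qquad q_2=\sup\,(Q_0\cup Q_{1/2}).$$

If $Q_{1/2}=\emptyset$ and $\tau_0=\tau_1$, then $q_1=q_2$ and there is nothing to prove. Otherwise Lemma 5(iii) gives
$$Q_0\le q_1\le Q_{1/2}\le q_2\le Q_1, \tag{4}$$
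where an inequality involving a set holds for each of its points. Here we use that a type at level $\frac12$ has a ring through $e$, and so differs from $\tau_0$ and $\tau_1$.

By Lemma 5(ii) and (4), the set $Q_{1/2}\cup\{q_1,q_2\}$ is a chain. Take its closure and fill the gaps with line segments to obtain $\Gamma$.

Now let $(x,y)$ be half-stable. We use (4), down-closure, and the assumption $q_1,q_2\notin\partial A$.

- At level $0$ we have $y_e\notin A^\circ$, so $q_1\notin A$.
- At level $1$ we have $y_e\in A$, so $q_2\in A$.
- At level $\frac12$ we have $y_e\in\partial A$, so $q_1\in A$ and $q_2\notin A$.

The three conclusions are mutually exclusive, so they determine the level. The last part of (c) is Lemma 5(i). □

### 3.3 The invariance theorem

For a generic game, let $U(G)$ be the set of exposed vertices in its type.

**Theorem 3** *Let $G$ be any graph, with independent random bargaining sets whose coverage functions $c_e$ are continuous.*

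(i) *Almost surely the game has a unique type, and $\sigma(G)$ is its number of rings.*

(ii) *The distribution of the type depends only on the functions $c_e$.*

(iii) *For each $a\in\mathbb R^V_{\ge0}$, the probability that some stable outcome satisfies $y\ge a$ depends only on the functions $c_e$.*

(iv) *For two such models on $G$, with coverage functions $c_e$ and $c'_e$, the total variation distance between the distributions of $(\sigma,U)$ is at most $2\sum_e\|c_e-c'_e\|_\infty$.*

*Proof* Part (i) follows from Lemmas 4 and 6.

To compare two models, replace the bargaining sets one edge at a time. Every intermediate model has independent diffuse sets. It therefore suffices to consider one edge $e$ and to condition on $H=G-e$, which is almost surely generic. Almost surely the frontier of $A_e$ avoids the points $q_1,q_2$ of Theorem 2. The three cases of that theorem then have probabilities
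$$1-c_e(q_1),\qquad c_e(q_2),\qquad c_e(q_1)-c_e(q_2).$$
Given $H$, the case determines $(\sigma,U)$. This proves (iv).

For (ii), it remains to identify the type in case (c). Parametrize $\Gamma$ as $\gamma(r)$, where $r$ is the sum of the two coordinates. When $q_1\in A_e$, let
$$R=\max\{r:\gamma(r)\in A_e\}.$$
For each parameter $r$,
$$\Pr[\,q_1\in A_e,\ R\ge r\,]=c_e(\gamma(r)).$$
So $c_e$ determines the distribution of $R$ in case (c).

If two points of $\Gamma$ lie on $\partial A_e$, then so does the arc between them, and this arc contains a point with rational parameter. Hence $\Gamma\cap\partial A_e$ almost surely has at most one point. In case (c), a half-stable outcome has $y_e\in\Gamma\cap\partial A_e$. Since $y_e\le\gamma(R)\in A_e$, the point $\gamma(R)$ is also on the frontier. Thus $y_e=\gamma(R)$.

For a type $\tau$, let $D_\tau$ be the set of $r$ such that some relaxed outcome of level $\frac12$ and type $\tau$ has $y_e=\gamma(r)$. This set is closed and depends only on $H$. In case (c), if the game has type $\tau$, then $R\in D_\tau$. Conversely, if $R\in D_\tau$, the corresponding relaxed outcome is half-stable because $\gamma(R)\in\partial A_e$. By (i), the game then has type $\tau$. So the conditional probability of each type is determined by $c_e$, which proves (ii).

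For (iii), replace each $A_e$ by $\{q\ge0:q+a_e\in A_e\}$. Its coverage function is $c_e(q+a_e)$. A pair $(M,y)$ is a stable outcome with $y\ge a$ exactly when $(M,y-a)$ is stable in the new game and $M$ covers every $v$ with $a_v>0$. The existence of such an outcome is determined by the type of the new game, so (ii) applies. □

**Corollary 1** *On every graph, the following models have the same distribution of the type, and hence of $\sigma(G)$:*

(a) *network bargaining with independent exponential values of mean one;*

(b) *the roommates problem with independent uniformly random rankings of neighbors;*

(c) *for any $0<\rho<1$, bargaining with capped payoffs,*
$$A_e=\{(s,t)\ge0:\ s+t\le w_e,\ s\le\alpha_e,\ t\le\beta_e\},$$
*where all $w_e,\alpha_e,\beta_e$ are independent exponentials of rates $\rho,\,1-\rho,\,1-\rho$.*

*Likewise, network bargaining with independent uniform values in $[0,1]$ has the same type distribution as unit-value deals whose splits are fixed in advance, independently and uniformly at random.*

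*Proof* Realize (b) by rectangles with independent exponential sides of mean one. All three coverage functions are then $e^{-s-t}$. In the last statement, the triangle with uniform value and the rectangle $[0,\xi]\times[0,1-\xi]$, with $\xi$ uniform, both have coverage function $\max\{0,1-s-t\}$. □

If we block the lowest-numbered vertex of each ring, then the resulting minimum stabilizer itself has the same distribution in (a), (b) and (c).

On a triangle, the corollary equates two elementary probabilities, both $\frac14$: that three exponentials satisfy the triangle inequalities, and that three random rankings are cyclic.

On the complete graph with an even number $n$ of players, it transfers the known results on random roommates to matching games with exponential values. The core is non-empty with probability $\frac{26}{27}$ for $n=4$ (see [18]). For large even $n$, this probability is $\Omega(n^{-1/2})$ by [20] and at most $n^{-1/17}$ by [7].

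### 3.4 An algorithm for arbitrary bargaining sets

Suppose the sets are independent, lie in $[0,1]^2$, and are given by membership oracles. Suppose also that
$$c_e(q)-c_e(q+(h,h))\le\lambda h\qquad\text{for all } e,\ q\ge0,\ h>0. \tag{5}$$
This includes the following smoothed model. An adversary picks arbitrary bargaining sets $B_e\subseteq[0,1]^2$, and then $A_e=\{q\ge0:q+(\xi_e,\xi_e)\in B_e\}$, with independent $\xi_e$ uniform in $[0,1/\lambda]$.

**Algorithm 2**

1. Choose independent uniform offsets $\theta_e\in(0,1)$, and compute the sets $A_e^h$.
2. Find a half-stable outcome $(x,y)$ for these sets by Lemma 1.
3. Let $S$ contain one vertex of each ring. Let $M$ consist of the edges of value $1$ and a perfect matching of the rest of each ring.

**Theorem 4** *Under these assumptions, for $0<h<1$, Algorithm 2 uses a number of arithmetic operations and oracle calls polynomial in $|V|$ and $1/h$. With probability at least $1-2\lambda h|E|$, it satisfies $|S|=\sigma(G)$.*

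*Moreover, $(M,y)$ is approximately stable in $G\setminus S$: $y_e\in A_e$ for $e\in M$, exposed players receive $0$, and $y_e+(h,h)\notin A_e$ for every edge.*

*Proof* The running time follows from Lemma 1, and the last statement follows from (1).

The sets $A_e$ are diffuse by (5). The sets $A^h_e$ are diffuse because each of their frontier points has a coordinate on the randomly shifted grid. By Lemmas 4 and 6, $|S|$ is almost surely the optimum for the sets $A_e^h$.

Replace $A_e$ by $A^h_e$ one edge at a time. The points $q_1,q_2$ of Theorem 2 depend only on the other edges. Outside a null event, the optimum changes only if one of these points lies in $A_e\setminus A_e^h$. By (1) and (5), this has probability at most $2\lambda h$. Sum over the edges. □

## 4 Limits of the invariance

### 4.1 The whole coverage function matters

Two diffuse sets with different coverage functions cannot be interchanged in all games.

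Fix $s,t\ge0$ and $m>0$. Put a diffuse set $A$, with coverage function $c$, on an edge $uv$. Add three players $u',v',z$ and four deals whose values can be split freely:

| Deal | $uu'$ | $vv'$ | $uz$ | $vz$ |
|---|---|---|---|---|
| Value | $s$ | $t$ | $m+s$ | $m+t$ |

If a stable outcome uses $uv$, then $z$ is exposed, so $(m+s,m+t)\in A$. Conversely, if $A$ contains this point, then matching $uv$ at a frontier point above it is stable.

Suppose a stable outcome does not use $uv$. One of $u,v$, say $v$, is not matched to $z$. Then $y_v\le t$, so $y_z\ge m$. Hence $z$ is matched to $u$ and $y_u\le s$, which gives $(s,t)\notin A^\circ$. Conversely, if $(s,t)\notin A^\circ$, the matching $\{uz,vv'\}$ is stable with $y_u=s$, $y_v=t$ and $y_z=m$.

The game is therefore stable with probability
$$1-c(s,t)+c(m+s,m+t).$$
This tends to $1-c(s,t)$ as $m\to\infty$. So the probabilities of stability in these five-player games determine $c$.

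### 4.2 Deals among three players

Take three players, the three pair deals, and a fourth deal involving everyone. An outcome uses disjoint deals, and a deal blocks if it can strictly improve all its members. We compare independent exponential values of mean one with independent exponential utilities of mean one and no transfers. In both models, a deal can provide payoffs $y$ with probability $\exp(-\sum_v y_v)$, where the sum is over its members.

*With transfers.* If the pair values violate a triangle inequality, the pair game is stable. Its outcome either remains stable or can be improved to a stable outcome using the fourth deal.

The pair values satisfy the strict triangle inequalities with probability $\frac14$, independently of their sum $T$. In that case a stable outcome exists exactly when the fourth value is at least $T/2$. This has probability $\mathbb E[e^{-T/2}]=\frac8{27}$. So the game is unstable with probability $\frac14\cdot\frac{19}{27}=\frac{19}{108}$.

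*Without transfers.* If two players prefer each other to the third, then either their deal or the fourth deal is stable.

Otherwise the pair preferences are cyclic, which has probability $\frac14$, and only the fourth deal can be stable. Each player independently ranks it first, second or last. It is stable exactly when every player who ranks it last is preceded on the cycle by one who ranks it first. This holds in $8+6=14$ of the $27$ cases. So the game is unstable with probability $\frac14\cdot\frac{13}{27}=\frac{13}{108}$.

The two probabilities differ, so Theorem 3 does not extend to deals among three players.

## References

1. Aggarwal, G., Muthukrishnan, S., Pál, D., Pál, M.: General auction mechanism for search advertising. In: Proceedings of WWW (2009)
2. Ahmadian, S., Hosseinzadeh, H., Sanità, L.: Stabilizing network bargaining games by blocking players. Math. Program., doi:10.1007/s10107-017-1177-9
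3. Alkan, A., Tuncay, A.: Pairing games and markets. Working paper (2014)
4. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35** (2006)
5. Bock, A., Chandrasekaran, K., Könemann, J., Peis, B., Sanità, L.: Finding small stabilizers for unstable graphs. Math. Program. **154** (2015)
6. Cechlárová, K., Fleiner, T.: On a generalization of the stable roommates problem. ACM Trans. Algorithms **1** (2005)
7. Chin, B., Michelen, M.: The random stable roommates problem typically has no solution. arXiv:2601.07612 (2026)
8. Crawford, V.P., Knoer, E.M.: Job matching with heterogeneous firms and workers. Econometrica **49** (1981)
9. Demange, G., Gale, D.: The strategy structure of two-sided matching markets. Econometrica **53** (1985)
10. Eriksson, K., Karlander, J.: Stable outcomes of the roommate game with transferable utility. Int. J. Game Theory **29** (2001)
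11. Gale, D., Shapley, L.S.: College admissions and the stability of marriage. Am. Math. Mon. **69** (1962)
12. Ito, T., Kakimura, N., Kamiyama, N., Kobayashi, Y., Okamoto, Y.: Efficient stabilization of cooperative matching games. Theor. Comput. Sci. **677** (2017)
13. Kleinberg, J., Tardos, É.: Balanced outcomes in social exchange networks. In: Proceedings of STOC (2008)
14. Koh, Z.K., Sanità, L.: Stabilizing weighted graphs. Math. Oper. Res. **45** (2020)
15. Lucibello, C., Malatesta, E.M., Parisi, G., Sicuro, G.: The random fractional matching problem. arXiv:1802.02997 (2018)
16. Mauras, S.: Two-sided random matching markets: ex-ante equivalence of the deferred acceptance procedures. arXiv:2005.08584 (2020)
17. Menzel, K.: Large matching markets as two-sided demand systems. Econometrica **83** (2015)
18. Mertens, S.: Stable roommates problem with random preferences. J. Stat. Mech., P01020 (2015)
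19. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7** (1987)
20. Pittel, B.: The "stable roommates" problem with random preferences. Ann. Probab. **21** (1993)
21. Ronn, E.: NP-complete stable matching problems. J. Algorithms **11** (1990)
22. Tan, J.J.M.: A maximum stable matching for the roommates problem. BIT **30** (1990)
23. Tan, J.J.M.: A necessary and sufficient condition for the existence of a complete stable matching. J. Algorithms **12** (1991)
24. Dagsvik, J.K.: Aggregation in matching markets. Int. Econ. Rev. **41** (2000)
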